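# Multi-Quantile Estimators with Fixed Weights: Simultaneous Efficiency for the GEV Shape Parameter and Its Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Multi-Quantile estimators of Lin, Kong and Azencott for the shape parameter $\xi$ of an i.i.d. Generalized Extreme Value sample, when the weights are fixed before the data are seen. With positive weights, the asymptotic variance always exceeds $1.9$ times the efficiency bound at $\xi=-1/2$ or at $\xi=2$. Signed weights remove this obstruction: for every $\varepsilon>0$, a single finite combination of three-quantile estimators is within a factor $1+\varepsilon$ of the bound for all real $\xi$ at once. The cost is exponential. On any compact interval containing $-1/2$ in its interior, the smallest worst-case relative excess variance attainable with weights of total absolute value at most $M$ has exact order $1/\log M$.

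## 1. Introduction

Maxima of long i.i.d. sequences are commonly described by the Generalized Extreme Value (GEV) distributions
$$G_\theta(y)=\exp\Big(-\big(1+\xi\tfrac{y-\mu}{\sigma}\big)^{-1/\xi}\Big),\qquad \theta=(\xi,\mu,\sigma).$$
Here and below, formulas at $\xi=0$ are read by continuity. Three quantiles of $G_\theta$ determine $\theta$. Given $N$ i.i.d. observations from $G_\theta$, each triple $t$ of percentiles therefore yields an estimator $\eta_N^t$ of $\xi$.

Lin, Kong and Azencott (2024) define *Multi-Quantile* (MQ) estimators as finite sums
$$X_N=\sum_t w_t\,\eta_N^t,\qquad \sum_t w_t=1 .$$
For fixed positive weights they prove asymptotic normality at every $\xi$, with a variance that we denote by $\tau_w^2(\xi)$. They find numerically that optimized weights bring this variance close to the Cramér–Rao bound. Those weights depend on the unknown $\xi$ and are estimated by iteration. We ask how well one can do with weights that depend neither on $\xi$ nor on the data.

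The closest earlier results are the following.

1. *Likelihood methods.* For $\xi>-1/2$, maximum likelihood attains the Cramér–Rao bound (Smith, 1985; Bücher and Segers, 2017). For $\xi\le-1/2$, the shape can be estimated as accurately as if the endpoint were known (Smith, 1985), that is, with variance $6\xi^2/\pi^2$. We write $V(\xi)$ for this efficiency bound in both ranges.
2. *Combinations of Pickands estimators.* For the extreme value index, Drees (1995) mixes Pickands estimators by a probability measure, and Segers (2005) combines log-spacings by a signed measure. Their optimal measures depend on the index and require a pilot estimate.
3. *Elemental estimators.* Three-quantile estimators for the GEV family appear in Castillo and Hadi (1994). McRobie (2013) compares numerically several fixed combinations of related estimators, and finds that none of them is best for all $\xi$.

We allow real weights and put $|w|=\sum_t|w_t|$. Positive weights correspond to $|w|=1$. In general, $|w|$ is the factor by which $X_N$ can amplify errors in the $\eta_N^t$. For a set $I$ of shapes, define
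$$\mathcal E_I(M)=\inf_{|w|\le M}\ \sup_{\xi\in I}\Big(\frac{\tau_w^2(\xi)}{V(\xi)}-1\Big),$$
where the number and position of the triples are unrestricted. We prove that
$$\mathcal E_{\{-1/2,\,2\}}(1)>0.9,\qquad \lim_{M\to\infty}\mathcal E_{\mathbb R}(M)=0,\qquad \mathcal E_I(M)\asymp\frac1{\log M}.$$
The last statement holds for $M\ge2$ and every compact interval $I$ with $-1/2$ in its interior.

Thus a pilot estimate is unnecessary, even over the whole real line, but doing without one requires exponentially large weights. All three statements concern asymptotic variances for fixed $w$. The lower bounds do not apply to estimated weights.

Section 2 represents MQ estimators by kernels. Sections 3, 4 and 5 prove the three statements in order. Two computations are placed in the appendices.

## 2. Influence functions of Multi-Quantile estimators

Write the observations as $Y=\mu+\sigma\int_0^S e^{\xi v}dv$, where $S$ has the Gumbel density
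$$p(s)=ue^{-u},\qquad u=e^{-s}.$$
We identify a percentile $q$ with $-\log(-\log q)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p)$. Primes on functions of $s$ denote derivatives in $s$. Constants $C$ may change from line to line, and may depend on a compact interval $I$ when one has been fixed.

### 2.1. Kernels of three-quantile estimators

For a triple $t=(t_1<t_2<t_3)$, put $a=t_2-t_1$, $b=t_3-t_2$ and $Z_i(\xi)=\int_{t_i}^{t_{i+1}}e^{\xi v}dv$. If $\hat T_i$ are the corresponding empirical quantiles, $\eta_N^t$ is the solution $\eta$ of
$$Z_2(\eta)/Z_1(\eta)=(\hat T_3-\hat T_2)/(\hat T_2-\hat T_1).$$
Define a function supported on $[t_1,t_3]$ by
$$k_\xi(s)=\frac{\int_{t_1}^se^{\xi v}dv}{Z_1(\xi)}\ \text{ on }[t_1,t_2],\qquad k_\xi(s)=\frac{\int_s^{t_3}e^{\xi v}dv}{Z_2(\xi)}\ \text{ on }[t_2,t_3].$$
Direct computation gives
$$D:=\int k_\xi=\partial_\xi\log\frac{Z_2}{Z_1}=\frac b{1-e^{-\xi b}}-\frac a{e^{\xi a}-1},$$
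$$k_\xi''-\xi k_\xi'=\frac{\xi}{e^{\xi a}-1}(\delta_{t_1}-\delta_{t_2})+\frac{\xi}{1-e^{-\xi b}}(\delta_{t_3}-\delta_{t_2}).\tag{1}$$
We call the probability density $K^t_\xi=k_\xi/D$ the *kernel* of the triple, and set $K^w_\xi=\sum_tw_tK^t_\xi$. For a function $K$, let $\psi_\xi[K]$ be the solution of
$$p\,\psi'=K''-\xi K',\qquad \int\psi\,p=0 .$$

The coefficient of $\delta_{t_i}$ in (1) is $\partial_{t_i}\log(Z_2/Z_1)$. The empirical Gumbel quantile at $t_i$ has influence function $1_{\{s>t_i\}}/p(t_i)$, centered (van der Vaart, 1998, Cor. 21.5). By the delta method, $X_N$ has influence function $\psi_\xi[K_\xi^w]$. Hence, for weights of either sign,
$$\tau_w^2(\xi)=\|\psi_\xi[K^w_\xi]\|^2 .$$

Since $D$ tends to $b$ as $\xi\to+\infty$ and to $a$ as $\xi\to-\infty$, the map $(\xi,t)\mapsto\psi_\xi[K_\xi^t]/(1+|\xi|)$ is continuous into $L^2(p)$ up to $\xi=\pm\infty$. *We may therefore use as weights any compactly supported signed measure $w$ on the open set of triples.* Discretizing such a measure preserves its mass, does not increase its total variation $|w|$, and changes $\psi_\xi[K^w_\xi]/(1+|\xi|)$ arbitrarily little, uniformly on $\mathbb R$.

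Let $\kappa_\xi^{a,b}$ be the kernel of $(-a,0,b)$, and $m^{a,b}(\xi)$ its mean. For $f\in C_c^\infty$, the weights $f(v)dv$ on the triples $(v-a,v,v+b)$ have kernel $f*\kappa_\xi^{a,b}$. As $\delta\to0$, Taylor's formula gives
$$f*\kappa_\xi^{\delta a,\delta b}=f-\delta\,m^{a,b}(\delta\xi)f'+O(\delta^2)\tag{2}$$
in every $C^j$ norm, uniformly in $\xi$. This includes $\xi=-\infty$ and $\xi=+\infty$, where $\kappa^{a,b}_\xi$ is uniform on $[-a,0]$ and on $[0,b]$ respectively.

### 2.2. The efficiency bound

Let $\mathcal B$ consist of the functions $\beta$ with locally Lipschitz derivative such that $\beta,\beta',\beta''$ grow at most exponentially at $-\infty$ and are $O(e^{cs})$ at $+\infty$ for some $c<1/2$. The perturbation $S\mapsto S+\epsilon\beta(S)$ has score
$$\ell_\beta=-(p\beta)'/p=(1-u)\beta-\beta' .$$
For compactly supported $K$, integration by parts gives
$$\langle\psi_\xi[K],\ell_\beta\rangle=\int K\,(\beta''+\xi\beta').\tag{3}$$

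Let $\mathcal T_\xi$ be the set of $\beta\in\mathcal B$ for which $\beta''+\xi\beta'$ is constant. For $\xi>-1/2$, these are the perturbations induced by the three GEV parameters, and the constant is the change in $\xi$. For $\xi\le-1/2$, we have $\mathcal T_\xi=\operatorname{span}\{1,s\}$, which gives the model with known endpoint.

The efficient influence function $\psi^*_\xi$ is the element of $\{\ell_\beta:\beta\in\mathcal T_\xi\}$ satisfying $\langle\psi_\xi^*,\ell_\beta\rangle=\beta''+\xi\beta'$ on $\mathcal T_\xi$. Then $V(\xi)=\|\psi_\xi^*\|^2>0$. If $\int K=1$, (3) implies
$$\|\psi_\xi[K]\|^2=V(\xi)+\|\psi_\xi[K]-\psi_\xi^*\|^2.\tag{4}$$

Put $y=s+1-\gamma$, with $\gamma$ Euler's constant, and $\psi_G=6\ell_y/\pi^2$. The score $\ell_y$ is orthogonal to $\ell_1$ and has squared norm $\pi^2/6$ (Appendix B). Thus $V(\xi)\ge6\xi^2/\pi^2$ for all $\xi$, and $\psi^*_\xi=\xi\psi_G$ for $\xi\le-1/2$.

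### 2.3. The efficient kernel

Throughout, $x=\xi+1/2$. Define
$$K_\xi^*(s)=\int_{-\infty}^s\frac{e^{\xi(s-v)}-1}{\xi}\,p(v)\,\psi_\xi^{*\prime}(v)\,dv,\qquad H_\xi(s)=\int_s^\infty K_\xi^* ,$$
so that $\psi_\xi[K^*_\xi]=\psi_\xi^*$. The following lemma is proved in Appendix A. The term $|x|$ in part (ii) is the source of the logarithmic rate.

**Lemma 2.1.** *The function $V$ is continuous, (3) holds for $K^*_\xi$, and $\int K_\xi^*=1$. On any compact interval $I\ni-1/2$, the following hold for $0\le j\le3$.*

*(i) For $s\le2$, both $|\partial_s^j(H_\xi-1)|$ and the Lipschitz constant of $\partial_s^jH_\xi$ in $\xi$ are at most $C(1+u)^Ce^{-u}$.*

*(ii) For $s\ge0$,*
$$H_\xi(s)=\alpha(\xi)e^{-s/2-|x|s}+R_\xi(s),$$
*where $\alpha$ is Lipschitz and $\alpha(-1/2)>0$. Both $|\partial_s^jR_\xi|$ and the Lipschitz constant of $\partial_s^jR_\xi$ in $\xi$ are at most $Ce^{-9s/16}$.*

*(iii) $H_\xi$ is entire in $s$, and $|H_\xi|\le e^{Cn}$ on $\{\operatorname{Re}s\ge-\log n-2,\ |s|\le3n\}$ for $n\ge2$.*

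Put $[F]_\xi^2=\int(F'''-\xi F'')^2/p$. The Gumbel density is log-concave, so it satisfies the Poincaré inequality $\operatorname{Var}\psi(S)\le C\int\psi'^2p$ (Bobkov, 1999). Hence $\|\psi_\xi[F']\|\le C[F]_\xi$.

If $F=e^{-s/2}g$, then $F'''-\xi F''=e^{-s/2}(\partial_s-\frac12)^2(\partial_s-x)g$. So for $g$ supported in $[0,\infty)$ and $\xi\in I$,
$$[F]^2_\xi\le C\int\big(x^2g^2+g'^2+g''^2+g'''^2\big).\tag{5}$$

**Lemma 2.2.** *Let $\chi_-$ and $\chi_+$ be smooth steps rising from $0$ to $1$ on $[-\log n-1,-\log n]$ and on $[n,2n]$ respectively, with $|\chi_-^{(j)}|\le C$ and $|\chi_+^{(j)}|\le Cn^{-j}$ for $j\le3$. Then*
$$K_\xi^{(n)}=\chi_-'-\big((\chi_--\chi_+)H_\xi\big)'$$
*belongs to $C_c^\infty$, has integral $1$, and satisfies $\|\psi_\xi[K_\xi^{(n)}]-\psi_\xi^*\|\le Cn^{-1/2}$ on $I$.*

*Proof.* The difference $K^{(n)}_\xi-K_\xi^*$ is the derivative of $(1-\chi_-)(H_\xi-1)+\chi_+H_\xi$. By Lemma 2.1, the first term and $\chi_+R_\xi$ have exponentially small seminorm $[\,\cdot\,]_\xi$. For $g=\chi_+e^{-|x|s}$, the right side of (5) is at most $C/n+C|x|e^{-2|x|n}\le C/n$. ∎

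## 3. Multi-Quantile estimators with positive weights

The kernel of every triple moves to the right as $\xi$ increases. The mean of the efficient kernel, however, is much larger at $\xi=-1/2$ than at $\xi=2$.

**Theorem 3.1.** *Every MQ estimator with fixed positive weights satisfies*
$$\max_{\xi\in\{-1/2,\,2\}}\ \tau_w^2(\xi)/V(\xi)\ge1.9005 .$$

*Proof.* Consider means under the density proportional to $e^{\xi v}$. For $s\le t_2$, $\partial_\xi\log k_\xi(s)$ is the mean on $[t_1,s]$ minus the mean on $[t_1,t_2]$. For $s\ge t_2$, it is the mean on $[s,t_3]$ minus the mean on $[t_2,t_3]$. It is therefore increasing in $s$, and its covariance with $s$ under $K_\xi^t$ is nonnegative. This covariance equals $\partial_\xi\int sK_\xi^t$. Since the weights are positive,
$$m(\xi)=\int y\,K^w_\xi$$
is nondecreasing.

Apply (3) to $\beta=y^2/(2\xi)-y/\xi^2$ and to $\beta=y$. This gives
$$m(\xi)=\big(\langle\psi_\xi[K_\xi^w],\ell_{y^2/2}\rangle-1\big)/\xi.$$
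Let $P$ be the projection onto the orthogonal complement of the nuisance scores $\{\ell_\beta:\beta\in\mathcal B,\ \beta''+\xi\beta'=0\}$. Let $(g_{ij})$ be the Gram matrix of $P\ell_y$ and $P\ell_{y^2/2}$. Then $\psi_\xi^*=\xi P\ell_y/g_{11}$ and $V=\xi^2/g_{11}$.

Suppose that $\tau_w^2(\xi)\le(1+\varepsilon)V(\xi)$. The difference $\psi_\xi[K^w_\xi]-\psi_\xi^*$ is orthogonal to the nuisance scores and to $\ell_y$. By (4) and the Cauchy–Schwarz inequality,
$$\Big|m(\xi)-\frac{g_{12}}{g_{11}}+\frac1\xi\Big|\le\sqrt\varepsilon\ \frac{\sqrt{g_{11}g_{22}-g_{12}^2}}{g_{11}} .$$
Appendix B gives the following values.

| $\xi$ | $g_{11}$ | $g_{12}$ | $g_{22}$ |
|---|---|---|---|
| $-1/2$ | $\pi^2/6$ | $\zeta(3)$ | $11\pi^4/360$ |
| $2$ | $\pi^2/6-9/20$ | $\zeta(3)+3/20$ | $11\pi^4/360-1/20$ |

If the variance bound holds at both shapes, then
$$2.7307-1.130\sqrt\varepsilon\le m(-1/2)\le m(2)\le0.6315+1.082\sqrt\varepsilon .$$
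Thus $\varepsilon\ge(2.0992/2.212)^2>0.9005$. ∎

By continuity, the variance also exceeds $1.9$ times the classical Cramér–Rao bound somewhere in $(-1/2,2]$. We do not claim that the constant is optimal.

## 4. Multi-Quantile estimators with signed weights

### 4.1. Kernels with prescribed dependence on the shape

For a family $K=(K_\xi)_{\xi\in\mathbb R}$, use the norm
$$\sup_{\xi\in\mathbb R}\|\psi_\xi[K_\xi]\|/(1+|\xi|).$$
For families with a common compact support, it is bounded by a multiple of $\sup_\xi\|K_\xi\|_{C^2}$. Let $\mathcal M$ be the closure, in this norm, of the families $K^w$ with $w$ of total mass zero.

**Theorem 4.1.** *For every $g\in C([-\infty,\infty])$ and $f\in C_c^\infty(\mathbb R)$, the family $g(\xi)f'(s)$ belongs to $\mathcal M$.*

*Proof.* We allow complex weights and take real parts at the end. Put $\hat f(z)=\int e^{zs}f(s)ds$ and $\mathcal D=\{\hat f:f\in C_c^\infty\}$. We identify a family with its *symbol* $z(z+\xi)\hat K_\xi(z)$, which is the transform of $K_\xi''-\xi K'_\xi$.

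Fourier inversion gives a convergence criterion. Families with a common compact support converge in norm if their symbols, divided by $1+|\xi|$, converge in $L^1(\{\operatorname{Re}z=1\})$ uniformly in $\xi$. Elements of $\mathcal D$ decay faster than any power on that line.

*Step 1: nearly symmetric triples.* Write $c(a)=\coth(a\xi/2)$. By (1), the symbol of $\kappa_\xi^{a,b}$ is
$$\Sigma_{a,b}=\xi\,\frac{(c(b)+1)(e^{bz}-1)+(c(a)-1)(e^{-az}-1)}{a+b+b\,c(b)-a\,c(a)} .$$
Define
$$\varphi_a(\lambda)=\frac a2\coth\frac{a\lambda}2,\qquad \Theta_a(z)=\frac{2(\cosh az-1)}{(az)^2},\qquad \Delta[\varphi]=\xi\big(\varphi(\xi)-\varphi(-z)\big).$$
The function $\Theta_a$ is the transform of the triangular density on $[-a,a]$. Substitution gives
$$\Sigma_{a,a}=\frac\xi a\big(c(a)(\cosh az-1)+\sinh az\big)=z^2\Theta_a\,\Delta[\varphi_a].\tag{6}$$
Let $\dot\Sigma_a=\partial_\epsilon\Sigma_{a-\epsilon,a+\epsilon}|_{\epsilon=0}$. With $c=c(a)$, differentiation gives
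$$\dot\Sigma_a=\frac\xi a\Big(c\,\big(z\cosh az-\tfrac1a\sinh az\big)+z\sinh az-(\cosh az-1)\big(\tfrac{c^2}a+c\,\partial_ac\big)\Big).$$
Equivalently,
$$\dot\Sigma_a-Q_a\Sigma_{a,a}=-a^{-1}z^2\Theta_a\,\Delta[\partial_a(\varphi_a^2)],\qquad Q_a=\frac{z\cosh az-a^{-1}\sinh az}{\cosh az-1}.\tag{7}$$
Here $\Theta_aQ_a=2a^{-3}\partial_z(z^{-1}\sinh az)$ is the transform of a compactly supported function with integral zero.

Let $F\in\mathcal D$. The second derivatives of $\Sigma_{a,b}/(1+|\xi|)$ in $(a,b)$ are polynomially bounded on $\operatorname{Re}z=1$, uniformly in $\xi$ and locally uniformly in $(a,b)$. Taking limits of difference quotients gives $F\dot\Sigma_a\in\mathcal M$. Also, $z^2F\Delta[1/\lambda]=z(z+\xi)F$ is the symbol of a family independent of $\xi$. By (2), that family is a limit of kernels with weights of mass $F(0)$. Therefore (6) and (7) show that
$$z^2\Theta_a^2F\,\Delta[\varphi_a-1/\lambda]\in\mathcal M,\qquad z^2\Theta_a^2F\,\Delta[a\,\partial_a(\varphi_a^2)]\in\mathcal M.\tag{8}$$

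*Step 2: isolating one pair of poles.* Put $\omega=2\pi/a$ and
$$r_\omega(\lambda)=\frac1{\lambda-i\omega}+\frac1{\lambda+i\omega},\qquad \tilde r_\omega(\lambda)=-2i\omega\Big(\frac1{(\lambda-i\omega)^3}-\frac1{(\lambda+i\omega)^3}\Big).$$
The partial fraction expansion of $\coth$ and the identity $\varphi_a^2=a^2/4-\partial_\lambda\varphi_a$ give
$$\varphi_a-1/\lambda=\sum_{j\ge1}r_{j\omega},\qquad a\,\partial_a(\varphi_a^2)=\frac{a^2}2+\sum_{j\ge1}\tilde r_{j\omega}.$$

For an integer $n\ge1$, the ratio $\Theta_a/\Theta_{a/n}$ is the transform of a probability measure on $[-a,a]$. Applying (8) at $a/n$ thus shows that $\mathcal M$ contains
$$z^2\Theta_a^2F\,\Delta\Big[\sum_jr_{jn\omega}\Big]\quad\text{and}\quad z^2\Theta_a^2F\,\Delta\Big[\sum_j\tilde r_{jn\omega}\Big],$$
with supports bounded independently of $n$. Multiply these by the Möbius function $\mu(n)$ and sum over $n$.

We check that the sums satisfy the convergence criterion. On $\operatorname{Re}z=1$ we have $|z\pm i\omega|\ge\omega/(1+|z|)$ for every $\omega>0$. Hence
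$$|r_\omega(-z)|+|\tilde r_\omega(-z)|\le C|z|^3\omega^{-2},\qquad |\tilde r_\omega(\xi)|\le4\omega^{-2},$$
and the corresponding double series converge absolutely and uniformly in $\xi$. The remaining series is
$$\sum_n\mu(n)\sum_jr_{jn\omega}(\xi)=\sum_n\frac{\mu(n)}n\Big(\varphi_a(\xi/n)-\frac n\xi\Big).$$
The series $\sum\mu(n)/n$ converges; this is a classical form of the prime number theorem (Montgomery and Vaughan, 2007, §8.1). The function $\varphi_a(\lambda)-1/\lambda$ is bounded and increasing on $\mathbb R$. So Abel's test gives convergence uniformly in $\xi$.

For fixed $\xi$ and $z$, all the double series converge absolutely, and Möbius inversion identifies their sums. We obtain, for every $a>0$ and $F\in\mathcal D$,
$$z^2\Theta_a^2F\,\Delta[r_\omega]\in\mathcal M,\qquad z^2\Theta_a^2F\,\Delta[\tilde r_\omega/\omega]\in\mathcal M.\tag{9}$$

*Step 3: separating the variables.* We may differentiate the rational functions in (9) with respect to $\omega$, at the cost of one more factor $\Theta_a$ for each derivative. Indeed, the additional term in the product rule is already in $\mathcal M$, because $F\,\partial_a\Theta_a^{j+1}\in\Theta_a^j\mathcal D$. Differentiating $r_\omega$ up to three times and $\tilde r_\omega/\omega$ once gives
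$$z^2\Theta_a^5F\,\Delta[(\lambda\pm i\omega)^{-j}]\in\mathcal M,\qquad j=3,4.$$
The space $\mathcal D$ is stable under multiplication by $z$, and
$$(z+i\omega)\,\Delta[(\lambda-i\omega)^{-4}]+\Delta[(\lambda-i\omega)^{-3}]=(z+\xi)\,\frac{\xi}{(\xi-i\omega)^4}.$$
The same identity holds with $-\omega$ in place of $\omega$. Since $\Theta_a^5\mathcal D\subset\Theta_{a/n}^5\mathcal D$, it follows that
$$\frac{\xi}{(\xi-in\omega)^4}\,f'(s)\in\mathcal M\qquad\text{for }n\in\mathbb Z\setminus\{0\},\ \hat f\in\Theta_a^5\mathcal D.\tag{10}$$

*Step 4: density.* Let $\nu$ be a finite measure on $\mathbb R$ annihilating the rational functions in (10). Put $U(\lambda)=\int\xi(\xi-\lambda)^{-1}\nu(d\xi)$. The function $U'''(\lambda)/\lambda$ is bounded and holomorphic on each half-plane $\pm\operatorname{Im}\lambda>\omega/2$. Its zeros $in\omega$ violate the Blaschke condition, so it vanishes identically.

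Thus $U$ is a polynomial on each side of the real axis. It tends to $0$ at $\pm i\infty$, so $U=0$. By Stieltjes inversion, $\nu$ is concentrated at $0$. The Hahn–Banach theorem now gives $g(\xi)f'\in\mathcal M$ for every continuous $g$ vanishing at $-\infty,0,+\infty$. Letting $a\to0$ removes the restriction on $\hat f$.

By a partition of unity in $\xi$, $\mathcal M$ then contains every family $F_\xi'$ such that the functions $F_\xi(s)$ have a common compact support, depend continuously on $\xi\in[-\infty,\infty]$ in $C^3$, and vanish at $\xi=-\infty,0,+\infty$.

*Step 5: the three remaining shapes.* At $-\infty,0,+\infty$, the values of $m^{a,b}$ are $-a/2$, $(b-a)/3$ and $b/2$. Hence $1$, $m^{1,1}$ and $m^{1,2}$ are linearly independent on these three points.

Let $g$ and $f$ be arbitrary. By (2), some linear combination of
$$f',\qquad \delta^{-1}(f-f*\kappa^{\delta,\delta}_\xi),\qquad \delta^{-1}(f-f*\kappa_\xi^{\delta,2\delta})$$
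equals $g(\xi)f'+O(\delta)$ at the three points. This combination belongs to $\mathcal M$. Its difference from $g(\xi)f'$ is within $O(\delta)$ of a family covered by Step 4. Letting $\delta\to0$ concludes the proof. ∎

### 4.2. Simultaneous efficiency

**Theorem 4.2.** *For every $\varepsilon>0$ there are finitely many triples and fixed real weights adding up to $1$ such that*
$$V(\xi)\le\tau_w^2(\xi)\le(1+\varepsilon)V(\xi)\qquad\text{for all }\xi\in\mathbb R.$$

*Proof.* The first inequality is (4). For the second, we claim that every $\xi_0\in[-\infty,\infty]$ admits an $f\in C_c^\infty$ with $\int f=1$ and
$$\|\psi_\xi[f]\|^2\le(1+\varepsilon/2)V(\xi)\quad\text{for }\xi\text{ near }\xi_0.\tag{11}$$

For finite $\xi_0$, this follows from Lemma 2.2 and continuity.

For $\xi_0=\pm\infty$, put $h(s)=\int_s^\infty p\,\psi_G'$. Then $\int h=1$, and $h,h'$ are $O(e^{-s})$ at $+\infty$ and $O(u^Ce^{-u})$ at $-\infty$. Smooth truncation and normalization give an $f$ with $\int(f'-h')^2/p$ arbitrarily small. By the Poincaré inequality, the limit of $\psi_\xi[f]/\xi$ as $|\xi|\to\infty$ is then arbitrarily close to $\psi_G$. Since $V(\xi)\ge\xi^2\|\psi_G\|^2$, the claim follows.

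Choose finitely many such functions $f_i$ and a subordinate partition of unity $g_i$ on $[-\infty,\infty]$. By convexity,
$$K_\xi=\sum_ig_i(\xi)f_i=f_1+\sum_ig_i(\xi)(f_i-f_1)$$
satisfies (11) everywhere. The last sum belongs to $\mathcal M$ by Theorem 4.1. By (2), $f_1$ is a limit of kernels with weights of mass $1$. Since $V(\xi)/(1+|\xi|)^2$ is bounded away from zero, a sufficiently close approximation, once discretized, has the required property. ∎

**Corollary 4.3.** *There is a deterministic sequence of triples and real weights, indexed by $N$, for which $\sqrt N(X_N-\xi)$ converges in distribution to $\mathcal N(0,V(\xi))$ under every $G_\theta$.*

*Proof.* Take the estimator of Theorem 4.2 with $\varepsilon=1/j$. Its influence function is within $(V(\xi)/j)^{1/2}$ of $\psi_\xi^*$. Its delta-method remainder is $o_P(N^{-1/2})$ uniformly for $|\xi|\le j$. Let $j=j(N)$ tend to infinity slowly enough. ∎

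## 5. Accuracy of Multi-Quantile estimators with bounded total weight

In this section $I$ is a compact interval with $-1/2$ in its interior.

### 5.1. Lower bound

**Theorem 5.1.** *There is $c>0$ such that $\mathcal E_I(M)\ge c/\log M$ for all $M\ge2$.*

*Proof.* *Step 1: all kernels are holomorphic on a common disc.* Translate the triple so that $t_2=0$, and put $E_\xi(v)=1-e^{\xi v}$. Then
$$k_\xi(s)=\frac{E_\xi(s+a)}{E_\xi(a)}\ \text{ on }[-a,0],\qquad k_\xi(s)=e^{\xi s}\frac{E_\xi(b-s)}{E_\xi(b)}\ \text{ on }[0,b].$$
For complex $|x|\le1/4$ and $v>0$, we have $|e^{\xi v}-e^{-v/2}|\le|x|ve^{-v/4}$. Hence $E_\xi/E_{-1/2}=1+O(|x|)$ uniformly on $(0,\infty)$. Moreover,
$$\int_0^bve^{-v/4}dv\le C\min(b,1)\le C\int_0^bk_{-1/2}.$$
So $\int|k_\xi-k_{-1/2}|\le C|x|\int k_{-1/2}$ for small $x$, with $C$ independent of the triple. There is therefore $r\in(0,1/8]$ such that every $K_\xi^t$ is holomorphic on $|x|\le r$, with $\int|K_\xi^t|\le3$. We take $r$ small enough that the real diameter of this disc lies in $I$.

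*Step 2: the excess variance controls the tail of the kernel.* For real $|x|\le r$ and an integer $n\ge1$, define $\beta$ by $\beta(-\infty)=0$ and
$$\beta'(s)=\xi^{-1}e^{\xi(n-s)_+}\ \text{ if }x\le1/n,\qquad \beta'(s)=\xi^{-1}\big(1-e^{-\xi(s-n)_+}\big)\ \text{ if }x>1/n .$$
In both cases $\beta\in\mathcal B$ and $\beta''+\xi\beta'=1_{\{s>n\}}$. The quantity $e^n\|\ell_\beta\|^2$ is bounded in the two cases by
$$C+C\int_{-\infty}^ne^{2x(n-s)}(1+u)^2e^{-u}ds\qquad\text{and}\qquad C\int_n^\infty e^{-2x(s-n)}ds .$$
Each bound is at most $Cn$. Put $F_n(\xi)=e^{n/2}\int_n^\infty K_\xi^w$. By (3), (4) and Lemma 2.1(ii),
$$\big|F_n(\xi)-\alpha(\xi)e^{-n|x|}\big|\le C\sqrt{n\,(\tau_w^2(\xi)-V(\xi))}+Ce^{-n/16}.\tag{12}$$

*Step 3: rescaling.* Suppose that $n\,\mathcal E_I(e^n)\to0$ along a sequence of integers. Along it, choose weights with $|w|\le e^n$ for which the right side of (12) tends to zero uniformly.

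The functions $F_n$ are then bounded on the real diameter. By Step 1, $|F_n|\le3e^{3n/2}$ on the disc. In each half-disc, the harmonic measure of the semicircle at $x$ is at most $C|x|$. The two-constants theorem gives $|F_n|\le Ce^{Cn|x|}$.

By Montel's theorem, a subsequence of $\lambda\mapsto F_n(-1/2+\lambda/n)$ converges to an entire function. By (12), this function equals $\alpha(-1/2)e^{-|\lambda|}$ on $\mathbb R$, which is not differentiable at $0$. This contradiction shows that $\liminf n\,\mathcal E_I(e^n)>0$. The theorem follows because $\mathcal E_I$ is nonincreasing. ∎

In particular, any weights satisfying Theorem 4.2 have $|w|\ge e^{c/\varepsilon}$ when $\varepsilon$ is small.

### 5.2. The cost of polynomial dependence on the shape

The matching upper bound requires a quantitative version of Theorem 4.1 on $I$.

**Lemma 5.2.** *Let $d\ge1$ and $\Lambda\ge2^d$. Let $F_\xi(s)$ be a polynomial of degree less than $d$ in $\xi$, smooth in $s$, and supported in an interval $[s_0,s_1]$ of length at most $\Lambda$. Assume that $|\partial_s^jF_\xi|\le\Lambda$ for $\xi\in I$ and $j\le4d$. Then there is a compactly supported signed measure $w$ of mass zero, on triples in $[s_0-1,s_1+1]$, such that*
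$$|w|\le\Lambda^C,\qquad \sup_{\xi\in I}\|K_\xi^w-F_\xi'\|_{C^2}\le1/\Lambda .$$
*The constant $C$ depends only on $I$.*

*Proof.* Put $W_\xi=\kappa_\xi^{1,1}+\partial_\epsilon\kappa_\xi^{1-\epsilon,1+\epsilon}|_{\epsilon=0}$, and expand
$$\hat W_\xi(z)=1+\sum_{r\ge1}P_r(\xi,z)$$
into homogeneous polynomials of degree $r$. Each $P_r$ is divisible by $z$. Since $\kappa_\xi^{a,b}(s)=\kappa_{-\xi}^{b,a}(-s)$, the first summand of $W_\xi$ supplies the even degrees and the second supplies the odd degrees.

By (6) and (7), the transforms of these two summands are entire in $z$. In $|\xi|<4\pi$ their only poles are at $\pm2\pi i$, of order at most $1$ and $3$ respectively. Multiply them by $\xi^2+4\pi^2$ and by its cube, apply Cauchy's estimates with radius $3\pi$ in $\xi$ and $2\pi$ in $z$, and divide again. This bounds all coefficients of $P_r$ by $C(2\pi)^{-r}$ for even $r$, and by $Cr^2(2\pi)^{-r}$ for odd $r$.

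The coefficients of $z$ in the two transforms are $\varphi_1(\xi)-1/\xi$ and $1-\partial_a\varphi_a(\xi)^2|_{a=1}$. In terms of Bernoulli numbers, the coefficient $p_r$ of $z\xi^{r-1}$ in $P_r$ is therefore
$$p_1=\frac23,\qquad p_r=\frac{B_r}{r!}\ \ (r\text{ even}),\qquad p_r=\frac{B_{r+1}}{(r-1)!}\ \ (r\ge3\text{ odd}).$$
Since $|B_{2j}|/(2j)!\ge2(2\pi)^{-2j}$ for $j\ge1$, the coefficients of $P_r/p_r$ are bounded uniformly in $r$. Inverting this triangular system gives
$$z\xi^{r-1}=\sum_{j=1}^r\gamma_{rj}\,z^{r-j}P_j(\xi,z),\qquad|\gamma_{rj}|\le C^r.\tag{13}$$

We shall twice use the following bound. For the Lagrange basis at the $k$ nodes $1/k,2/k,\dots,1$, the absolute values of all the coefficients add up to at most
$$\sum_{i=1}^k\frac{(2k)^{k-1}}{(i-1)!(k-i)!}\le(4e)^k .$$
Applied in $\xi$, it shows that the coefficients of $F_\xi$ have derivatives bounded by $C^d\Lambda\le\Lambda^C$ up to order $4d$. Substituting $z=-\partial_s$ in (13) gives
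$$F_\xi'=\sum_{j=1}^dP_j(\xi,-\partial_s)g_j .$$
The functions $g_j$ do not depend on $\xi$, are supported in $[s_0,s_1]$, and have derivatives bounded by $\Lambda^C$ up to order $2d+2$.

Fix $j$ and put $\Phi(\delta)=\int g_j(\cdot-\delta v)W_{\delta\xi}(v)dv$. The function $W_\xi(v)$ is supported in $|v|\le1$, and is bounded and holomorphic for $|\xi|\le1$. For $\delta$ below a constant depending on $I$, Taylor's formula gives, in $C^2$,
$$\Phi(\delta)=g_j+\sum_{r=1}^{2d-1}\delta^rP_r(\xi,-\partial_s)g_j+O(\Lambda^C\delta^{2d}).$$
Interpolate at $\delta=i\delta_0/(2d)$, $1\le i\le2d$, and extract the coefficient of $\delta^j$. This expresses $P_j(\xi,-\partial_s)g_j$ as a combination of values of $\Phi$, with error $O(\Lambda^C\delta_0^d)$. The coefficients of the combination add up to zero, and their absolute values add up to at most $C^d\delta_0^{-d}$. Choose $\delta_0^d=\Lambda^{-C_1}$ with $C_1$ large. Then $\delta_0\le2^{-C_1}$ is as small as required.

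Finally, replace the derivative in the definition of $W_\xi$ by a difference quotient with step $\epsilon=\Lambda^{-C_2}$. This changes $W_\xi$ by $O(\epsilon)$ in $L^1$, because the kernels are piecewise smooth and vanish at their moving endpoints. Each $\Phi(\delta)$ becomes a combination of $g_j*\kappa_\xi^{\delta,\delta}$ and $g_j*\kappa_\xi^{\delta(1-\epsilon),\delta(1+\epsilon)}$. Its weights have mass $\int g_j$ and total variation at most $\Lambda^C/\epsilon$. Taking $C_2$ large and summing over $j$ proves the lemma. ∎

### 5.3. Upper bound

**Theorem 5.3.** *There is $C$ such that $\mathcal E_I(M)\le C/\log M$ for all $M\ge2$.*

*Proof.* Let $n=2^m$ with $m\ge1$. We construct weights with $|w|\le e^{Cn}$ and excess variance $O(1/n)$ on $I$. This suffices, since $\mathcal E_I$ is nonincreasing and $\mathcal E_I(1)<\infty$.

*Step 1: dyadic pieces.* For $0\le k\le m$, put $d_k=\lceil n^{2/3}2^{k/3}\rceil$, so that $2^k\le d_k\le n$. Choose smooth steps $\chi_k$ rising from $0$ to $1$ on $[2^k,2^{k+1}]$, with
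$$|\chi_k^{(j)}|\le C2^{-kj}\quad(j\le3),\qquad |\chi_k^{(j)}|\le(Cd_k2^{-k})^j\quad(j\le8d_k).$$
These are the usual Ehrenpreis cutoffs: convolve a smooth step of width $2^{k-1}$ with $8d_k$ uniform densities of width $2^k/(16d_k)$. Let $\chi_{-1}$ be the translate of $\chi_0$ rising on $[-\log n-1,-\log n]$.

Put $F_{k,\xi}=(\chi_{k-1}-\chi_k)H_\xi$. With $\chi_-=\chi_{-1}$ and $\chi_+=\chi_m$, the kernel of Lemma 2.2 is
$$K_\xi^{(n)}=\chi_{-1}'-\sum_{k=0}^mF_{k,\xi}' .$$

*Step 2: polynomial approximation in the shape.* We claim that, for $\xi,\xi_1\in I$,
$$[F_{k,\xi_1}-F_{k,\xi}]_\xi\le C2^{k/2}|\xi_1-\xi|.\tag{14}$$
For $k=0$, and for the contribution of $R_\xi$, this follows from Lemma 2.1.

For the main term, put $v=|\xi+1/2|$ and $v_1=|\xi_1+1/2|$. For $s\ge0$ and $j=1,2,3$,
$$|e^{-v_1s}-e^{-vs}|\le s|v_1-v|,\qquad |v_1^je^{-v_1s}-v^je^{-vs}|\le C|v_1-v|.$$
The second bound with $j=1$ also gives $v|e^{-v_1s}-e^{-vs}|\le C|v_1-v|$. The first three derivatives of the cutoff are $O(1/s)$, and $\alpha$ is Lipschitz. So the integrand in (5) is $O(|\xi_1-\xi|^2)$, on an interval of length at most $2^{k+1}$. This proves (14).

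The classical Jackson operator on $I$ (DeVore and Lorentz, 1993, Ch. 7) averages a function against probability measures $\nu_{d,\xi}$ satisfying $\int|\xi_1-\xi|\,\nu_{d,\xi}(d\xi_1)\le C/d$. The result is a polynomial in $\xi$ of degree less than $d$. Let $\tilde F_{k,\xi}$ be this average of $F_{k,\cdot}$ with $d=d_k$. By (14),
$$\sum_{k=0}^m[\tilde F_{k,\xi}-F_{k,\xi}]_\xi\le C\sum_{k=0}^m\frac{2^{k/2}}{d_k}\le Cn^{-1/2}.\tag{15}$$

*Step 3: the weights.* Apply Cauchy's estimates to $H_\xi$ on discs of radius $2^{k-2}$ centered in the support of $F_{k,\xi}$. By Lemma 2.1(iii) and the Leibniz rule, for $j\le4d_k$,
$$|\partial_s^jF_{k,\xi}|\le e^{Cn}(Cd_k2^{-k})^{4d_k}\le e^{Cn}.$$
The last inequality holds because $(2^k/n)^{1/3}(1+\log(n/2^k))$ is bounded. Averaging preserves these bounds and the supports.

Lemma 5.2 therefore applies to each $\tilde F_{k,\xi}$ with $\Lambda=e^{C_0n}$, for any sufficiently large $C_0$. By (2), $\chi_{-1}'$ can be approximated arbitrarily well with weights of mass $1$ and total variation $1$. We obtain weights of mass $1$ with $|w|\le e^{Cn}$ and
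$$\Big\|K_\xi^w-\chi_{-1}'+\sum_k\tilde F_{k,\xi}'\Big\|_{C^2}\le(m+2)e^{-C_0n}.$$

All these functions are supported in $[-\log n-2,2n+1]$. On that interval $\int1/p\le e^{Cn}$, with $C$ independent of $C_0$. For large $C_0$, the last error thus changes the influence function by $O(n^{-1/2})$. Together with (15) and Lemma 2.2, this gives $\|\psi_\xi[K_\xi^w]-\psi_\xi^*\|\le Cn^{-1/2}$ on $I$. Discretize $w$ and apply (4). ∎

The constant in Theorem 5.3 depends on $I$. On the whole line, Theorems 4.2 and 5.1 give $c/\log M\le\mathcal E_{\mathbb R}(M)\to0$. We have not proved a matching rate there.

## APPENDIX (A): Proof of Lemma 2.1

Put $J_\xi=p\,\psi_\xi^{*\prime}$ and $e_\xi(v)=(e^{\xi v}-1)/\xi$. For $\xi>-1/2$, the space $\mathcal T_\xi$ has the basis
$$1,\qquad (1-e^{-\xi s})/\xi,\qquad (e^{-\xi s}-1+\xi s)/\xi^2 .$$
The coordinates of $\psi_\xi^*$ in the corresponding scores are smooth in $\xi$. Orthogonality to the nuisance scores gives $\int J_\xi=0$ for all $\xi$, and $\int e^{-\xi s}J_\xi=0$ for $\xi>-1/2$.

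*The range $|x|\le1/8$.* Since $\ell_y'=1-u(\log u+\gamma)$, the function
$$\rho(\xi)=\int e^{-\xi s}p\,\psi_G'=\frac6{\pi^2}\big(\Gamma(1+\xi)-\Gamma'(2+\xi)-\gamma\Gamma(2+\xi)\big)$$
is analytic for $\xi>-1$, with $\rho(-1/2)=6\pi^{-3/2}\log2>0$.

For $x>0$, let $\ell^\perp$ be the part of $\ell_{u^\xi}=u^\xi(1+\xi-u)$ orthogonal to $\ell_1$ and $\ell_y$. Then
$$\psi_\xi^*=\xi\psi_G+c_\xi\,\ell^\perp,\qquad c_\xi=-\xi\rho(\xi)/\|\ell^\perp\|^2 .$$
The quantity $\|\ell^\perp\|^2$ equals $(1+\xi)^2\Gamma(2x)$ minus a function analytic for $\xi>-1$. So $c_\xi/x$ extends analytically to $x=0$, with value $4\rho(-1/2)$. In particular, $V$ is continuous at $-1/2$. Set $c_\xi=0$ for $x\le0$.

For $s\ge0$ we can now write
$$J_\xi=-\xi(1+\xi)c_\xi\,e^{-(1+\xi)s}+\tilde J_\xi,$$
where $\tilde J_\xi$ and its Lipschitz constant in $\xi$ are $O(e^{-s})$. In the definition of $K_\xi^*$, write $\int_{-\infty}^s=\int_{\mathbb R}-\int_s^\infty$. This gives
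$$K_\xi^*(s)=A(\xi)e^{-s/2-|x|s}-\int_s^\infty e_\xi(s-v)\tilde J_\xi(v)\,dv,$$
with $A=\rho$ for $x\le0$ and $A=-\xi c_\xi/(2x)$ for $x>0$. The two expressions agree at $x=0$, so $A$ is Lipschitz. The integral, its first two derivatives in $s$, and their Lipschitz constants in $\xi$ are $O(e^{-s})$. This proves (ii) with $\alpha=A/(1/2+|x|)$.

*The range $|x|\ge1/8$.* For $x\ge1/8$, use
$$K^*_\xi(s)=-\int_s^\infty e_\xi(s-v)J_\xi(v)\,dv,$$
where $J_\xi$ and $\partial_\xi J_\xi$ are $O((1+v)^Ce^{-5v/8})$ for $v\ge0$. For $x\le-1/8$, integrate
$$K_\xi^{*\prime}-\xi K_\xi^*=-\xi\int_s^\infty p\,\psi_G'=O(e^{-s}).$$
In both cases $\partial_s^jH_\xi$ and its derivative in $\xi$ are $O(e^{-9s/16})$. Extending $\alpha$ by constants beyond $|x|=1/8$ completes (ii).

*The remaining assertions.* For $s\le2$, the function $J_\xi$ and its Lipschitz constant in $\xi$ are $O((1+u)^Ce^{-u})$. Integration from $-\infty$ preserves bounds of this form. Together with (ii), they show that all boundary terms in (3) vanish for $K^*_\xi$. Taking $\beta\in\mathcal T_\xi$ gives $\int K_\xi^*=1$, and (i) follows.

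Finally, $J_\xi$ is entire. On the convex set in (iii) we have $|u|\le e^2n$, so $|J_\xi|\le e^{Cn}$. Integrating $H_\xi'''-\xi H_\xi''=-J_\xi$ along segments from $0$ proves (iii). ∎

## APPENDIX (B): Gram matrices of the scores

The Laguerre polynomials $L_j(u)$ form an orthonormal basis of $L^2(p)$. Since $u\,dL_j/du=j(L_j-L_{j-1})$,
$$\langle\ell_\beta,L_j\rangle=j\,\langle\beta,L_{j-1}-L_j\rangle .$$
Also,
$$\langle u^\lambda,L_j\rangle=\Gamma(1+\lambda)\,(-\lambda)(1-\lambda)\cdots(j-1-\lambda)/j! .$$
Write $h_j=\sum_{i=1}^j1/i$, with $h_0=0$. Expanding at $\lambda=0$ gives, for $j\ge1$,
$$\langle s-\gamma,L_j\rangle=1/j,\qquad \langle(s-\gamma)^2/2,L_j\rangle=h_{j-1}/j .$$
Consequently $\ell_1=L_1$, $\ell_{u^2}=6L_1-12L_2+6L_3$, and
$$\ell_y=\sum_{j\ge1}\frac{L_{j+1}}j,\qquad \ell_{y^2/2}\equiv\sum_{j\ge1}\frac{h_{j-1}}jL_{j+1}\pmod{L_1}.$$

At $\xi=-1/2$, the nuisance space is spanned by $L_1$. The first row of the table in Section 3 follows from the Euler sums
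$$\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}6,\qquad\sum_{j\ge1}\frac{h_{j-1}}{j^2}=\zeta(3),\qquad\sum_{j\ge1}\frac{h_{j-1}^2}{j^2}=\frac{11\pi^4}{360};$$
for the last one, see Borwein and Borwein (1995).

At $\xi=2$, the nuisance space is spanned by $L_1$ and the unit vector $(2L_2-L_3)/\sqrt5$. The components of $\ell_y$ and $\ell_{y^2/2}$ along this vector are $3/(2\sqrt5)$ and $-1/(2\sqrt5)$. Removing them gives the second row.

## References

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1903–1921.

Borwein, D. and Borwein, J. M. (1995). On an intriguing integral and some series related to ζ(4). *Proc. Amer. Math. Soc.* 123, 1191–1198.

Bücher, A. and Segers, J. (2017). On the maximum likelihood estimator for the Generalized Extreme-Value distribution. *Extremes* 20, 839–872.

Castillo, E. and Hadi, A. S. (1994). Parameter and quantile estimation for the generalized extreme-value distribution. *Environmetrics* 5, 417–432.

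DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

Drees, H. (1995). Refined Pickands estimators of the extreme value index. *Ann. Statist.* 23, 2059–2080.

Lin, S., Kong, A. and Azencott, R. (2024). Multi-Quantile estimators for the parameters of Generalized Extreme Value distribution. arXiv:2412.04640.

McRobie, A. (2013). Elemental estimators for the Generalized Extreme Value tail. arXiv:1304.4362.

Montgomery, H. L. and Vaughan, R. C. (2007). *Multiplicative Number Theory I: Classical Theory.* Cambridge University Press.

Segers, J. (2005). Generalized Pickands estimators for the extreme value index. *J. Statist. Plann. Inference* 128, 381–396.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
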